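\documentclass[11pt,letterpaper]{amsart}
\usepackage{amssymb,mathtools,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\WW}{\mathbb W}
\renewcommand{\P}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Worst-case concentration for discrete $\beta$-ensembles on a bounded interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study discrete $\beta$-ensembles, $\beta=2\theta$, whose $N$ rescaled particles lie in a bounded interval. For potentials with a given modulus of continuity we find a Diophantine scale $\kappa$ such that Lipschitz linear statistics have Gaussian tails beyond $C\kappa$. When $\kappa\geq C\log N$, we construct a perturbation of a quadratic potential, with this modulus, whose fluctuations have order $\kappa$. For irrational $\theta$, the construction shows that the large deviation principle of Dimitrov and Zhang has no quantitative version valid for all continuous potentials, and that a fixed Lipschitz potential can give variance at least $N^{2/3-o(1)}$ along a subsequence. We also find all limit laws of the empirical measure for unrestricted $N$-dependent potentials. They are deterministic for rational $\theta$. For irrational $\theta$ they are exactly the laws supported on a stochastically ordered family of densities bounded by $\theta^{-1}$.
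\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and main results}\label{S1}

Dimitrov and Zhang \cite{DZ} proved a large deviation principle (LDP) with speed $N^2$ for the empirical measure of a discrete $\beta$-ensemble. On a bounded interval they need only that the potentials are continuous and converge uniformly. We ask whether the resulting concentration persists below the macroscopic scale, and what remains of it if the assumption on the potentials is removed. Both answers depend on the arithmetic of $\beta$.

Section \ref{S11} describes the model and earlier work, and Section \ref{S12} contains our results.

\subsection{The model and earlier work}\label{S11}
For continuous log-gases the global LDP goes back to \cite{BG}, and a general version is in \cite{Har}. Concentration at smaller scales was obtained in \cite{MMS}, and fluctuations of order one for linear statistics in \cite{Joh}, under further conditions on the potential.

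The discrete model is due to Borodin, Gorin and Guionnet \cite{BGG}. Fix $\theta,b>0$ and put $L=b+\theta$, $\Delta=[0,L]$ and $M=\lfloor bN\rfloor$, where $N\geq2$. The state space is
$$\WW_N=\{(x_0,\dots,x_{N-1}):\ x_i=\lambda_i+i\theta,\ \lambda_i\in\Z,\ 0\leq\lambda_0\leq\dots\leq\lambda_{N-1}\leq M\}.$$
This is $\WW^\theta_N(0,M)$ from \cite{DZ}, with the particles listed in increasing order. All particles lie in $[0,LN-\theta]$. For a potential $V:\R\to\R$ let
\begin{equation}\label{model}
\P_N^V(x)=\frac1{Z_N}\prod_{i<j}Q_\theta(x_j-x_i)\prod_ie^{-\theta NV(x_i/N)},\qquad Q_\theta(r)=\frac{\Gamma(r+1)\Gamma(r+\theta)}{\Gamma(r)\Gamma(r+1-\theta)}.
\end{equation}
We write
$$\mu_N=\frac1N\sum_i\delta_{x_i/N},\qquad X_f=\sum_if(x_i/N),\qquad X=\sum_i x_i/N.$$
Let $\mathcal M(\Delta)$ be the probability measures on $\Delta$, with the $1$-Wasserstein distance $d$, which metrizes weak convergence. Let $\mathcal M_\theta(\Delta)$ be the closed subset of measures with density at most $\theta^{-1}$.

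By \cite{DZ}, for every continuous $V$ and fixed $\epsilon>0$, the probability that $\mu_N$ is $\epsilon$ away from the equilibrium measure is exponentially small in $N^2$. Finer results use more regularity. For differentiable potentials whose derivative has at most logarithmic singularities, \cite[Corollary 5.7]{BGG} and \cite[Proposition 2.6]{DD} give concentration of $\mu_N$ at the scale $N^{-1/2+o(1)}$. For analytic weights, under non-criticality assumptions, analytic linear statistics have fluctuations of order one \cite{BGG,BoGG} and the particles are rigid \cite{GH}. When $\theta=1$, the Christoffel--Darboux formula bounds the variance of Lipschitz statistics for every potential; see \cite{BD}. None of these results distinguishes rational from irrational $\theta$.

The closest precedent that we know for the effect studied here is \cite[Section 1.2.4]{DD}. There Das and Dimitrov explain that the shifted lattices $\Z+i\theta$ force a regularity assumption into their proof of an LDP for the rightmost particle.

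\subsection{Main results}\label{S12}
A \emph{modulus} is a nondecreasing subadditive function $\omega:[0,\infty)\to[0,\infty]$ with $\omega(0)=0$. A function $W$ \emph{has modulus} $\omega$ if $|W(u)-W(v)|\leq\omega(|u-v|)$ for all $u,v\in\R$. Writing $\|t\|$ for the distance from $t$ to $\Z$, define
\begin{equation}\label{kappa}
\kappa=\min\Big(\Big\{k\in\Z_{\geq1}:\ \omega\Big(\frac{\|k\theta\|}{N}\Big)\leq\frac{k^2}{N^2}\Big\}\cup\{N\}\Big).
\end{equation}
We first show that concentration holds down to the scale $\kappa/N$.

\begin{theorem}\label{Upper}
Let $V=U+W$, where $U'$ is $G$-Lipschitz and $W$ has modulus $\omega$. There are $c,C>0$, depending only on $\theta,b,G$, such that for every $1$-Lipschitz $f$
\begin{equation}\label{tail}
\P_N^V\big(|X_f-\E X_f|\geq r\big)\leq4e^{-cr^2}\quad\text{for all }r\geq C\kappa.
\end{equation}
Moreover, $\Var(X_f)\leq C\kappa^2$ and $\E\, d(\mu_N,\E\mu_N)\leq C(\kappa+\log N)/N$.
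\end{theorem}

If $\theta=p/q$ is rational, then $\kappa\leq q$ even when $\omega=\infty$ on $(0,\infty)$. In that case the variance is bounded uniformly over all potentials. Our main result is that in general the scale $\kappa$ cannot be reduced.

\begin{theorem}\label{Lower}
There are $G\geq1$ and $c,C>0$, depending only on $\theta,b$, such that the following holds with $V_0(u)=\frac G2(u-L/2)^2$. For every $N$ and every modulus $\omega$ with $\kappa\geq C$, there is a smooth $W$ with modulus $\omega$ such that, for $V=V_0+W$,
\begin{equation}\label{anti}
\P_N^V\big(d(\mu_N,\nu)\geq c\kappa/N\big)\geq1/2\quad\text{for every }\nu\in\mathcal M(\Delta).
\end{equation}
If also $\kappa\geq C\log N$, then $\Var(X)\geq c\kappa^2$.
\end{theorem}

Since $\nu$ is arbitrary, no correction to the equilibrium measure can remove the deviation in \eqref{anti}.

\begin{remark}
Suppose that $\theta$ is badly approximable, meaning $\|k\theta\|\geq c/k$ for all $k\geq1$. Dirichlet's theorem then gives, for each $n$, some $k\in[cn,n]$ with $\|k\theta\|\leq1/n$. So for $\omega(r)=\Lambda_Nr$ we have $\kappa\asymp\min\{N,1+(\Lambda_NN)^{1/3}\}$. Hence $\E\,d(\mu_N,\E\mu_N)\to0$ for all sequences of $\Lambda_N$-Lipschitz perturbations of $V_0$ if and only if $\Lambda_N=o(N^2)$.
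\end{remark}

The perturbation in Theorem \ref{Lower} depends on $N$, but the effect also occurs for a fixed potential. Let $\Lip_\alpha$ denote the $\alpha$-H\"older functions if $0<\alpha\leq1$, and the functions with $(\alpha-1)$-H\"older derivative if $1<\alpha\leq2$. For irrational $\theta$ put
$$\tau=\sup\{t:\ \|m\theta\|\leq m^{-t}\text{ for infinitely many }m\geq 1\}\in[1,\infty].$$

\begin{theorem}\label{Fixed}
Let $\theta$ be irrational. In each statement below the potential is independent of $N$.
\begin{enumerate}
\item For every positive sequence $\epsilon_N\to0$ there is a continuous, compactly supported $W$ such that $\inf_\nu\P_N^{V_0+W}(d(\mu_N,\nu)\geq\epsilon_N)\geq1/3$ for infinitely many $N$.
\item For $0<\alpha<2$ there is a compactly supported $W\in\Lip_\alpha$ such that, for $V=V_0+W$,
\begin{equation}\label{exponent}
\limsup_{N\to\infty}\frac{\log\Var(X)}{2\log N}\geq\gamma:=\frac{2-\alpha}{2+\alpha/\tau}.
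\end{equation}
\item For $0<\alpha\leq1$ and every $V$ that is $\alpha$-H\"older on $\Delta$, the left side of \eqref{exponent} is at most $\gamma$.
\end{enumerate}
\end{theorem}

The potentials in (1) and (2) satisfy the assumptions of \cite{DZ}. By (1), those assumptions imply concentration at no scale tending to zero. Almost every $\theta$ has $\tau=1$, and then the largest growth exponent of $\Var(X)$ among Lipschitz potentials is exactly $2/3$. If $\tau=\infty$ and $\alpha=1$, then $\gamma=1/2$, and our example is $C^1$. For such $\theta$ the exponent in the known scale $N^{-1/2+o(1)}$ is therefore optimal.

Theorem \ref{Upper} with $W=0$ gives bounded variance for $\alpha=2$. Thus $\alpha=2$ is the threshold for bounded variance at every irrational $\theta$. We do not prove an upper bound matching \eqref{exponent} for $1<\alpha<2$.

Finally we drop all convergence assumptions. Call a law $\Pi$ on $\mathcal M(\Delta)$ \emph{attainable} if, for some continuous potentials $V_N$, the laws of $\mu_N$ under $\P_N^{V_N}$ converge to $\Pi$ along a subsequence.

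\begin{theorem}\label{Limits}
If $\theta$ is rational, the attainable laws are the point masses at elements of $\mathcal M_\theta(\Delta)$. If $\theta$ is irrational, $\Pi$ is attainable if and only if its support lies in $\mathcal M_\theta(\Delta)$ and is totally ordered by stochastic domination.
\end{theorem}

The lower bounds come from one identity. If $m\in\Z$ and $\delta\in m\theta+\Z$, then
\begin{equation}\label{label}
mx_i\equiv\delta i\pmod 1\quad\text{for every }x\in\WW_N.
\end{equation}
A potential of frequency $mN$ can therefore detect the index of a particle from its position. We use this to reward configurations for staying away from a reference profile. If the measure were always concentrated, Brouwer's theorem would give a profile around which it concentrates in spite of this reward. A translation argument shows that this is impossible.

For the upper bounds we exchange particles between two independent samples, after shifting the indices of one by $k$. The exchange variables form a ferromagnetic Ising model, and the two lattices differ by $\|k\theta\|$. Duplicating a system is a classical route to correlation inequalities \cite{Gin}, and our representation adapts Sheffield's cluster swapping \cite{She}. Uncrossing shifted configurations is familiar from Aubry--Mather theory \cite{ALD}. Related log-concavity properties of discrete ensembles are studied in \cite{BKM}.

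\subsection{Outline}
Section \ref{S2} develops the Ising representation and proves Theorem \ref{Upper}. In Section \ref{S31} we deduce Theorem \ref{Lower} from Proposition \ref{Unstable}, whose proof occupies Sections \ref{S32} and \ref{S33}. Theorems \ref{Fixed} and \ref{Limits} are proved in Section \ref{S4}. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\theta,b$ and may change from line to line.

\section{Preliminary results}\label{S2}

\subsection{The interaction}
Let $\varphi=\log Q_\theta$ on $[\theta,\infty)$. Extend it to a $C^1$ function on $\R$ with $\varphi''=-1/\theta$ on $(-\infty,\theta)$.

\begin{lemma}\label{Phi}
The function $\varphi$ is increasing and concave, and
\begin{equation}\label{deriv}
\varphi'(r)\geq\frac{\theta}{r+\theta}\quad(r\geq\theta),\qquad-\varphi''(r)\geq\frac{\theta}{(|r|+\theta)^2}\quad(r\neq\theta),
\end{equation}
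\begin{equation}\label{rowsum}
\sum_{j=1}^N\big[\varphi(LN)-\varphi(j\theta)\big]\leq CN.
\end{equation}
\end{lemma}
\begin{proof}
Let $\psi=\Gamma'/\Gamma$. For $r\geq\theta$ we have $\varphi'(r)=\int_0^\theta[\psi'(r+s)+\psi'(r+1-\theta+s)]\,ds$. The series $\psi'(z)=\sum_{n\geq0}(z+n)^{-2}$ gives $z^{-1}\leq\psi'(z)\leq z^{-1}+z^{-2}$ and $-\psi''(z)\geq z^{-2}$. This proves \eqref{deriv}, and also $\varphi'(r)\leq C/r$ for $r\geq\theta$. So the sum in \eqref{rowsum} is at most $C\sum_j\log(LN/(j\theta))\leq CN$.
\end{proof}

For intervals $I=[p,q]$ and $I'=[p',q']$ put
\begin{equation}\label{J}
J(I,I')=-\int_I\int_{I'}\varphi''(t-s)\,dt\,ds=\varphi(p'-p)+\varphi(q'-q)-\varphi(p'-q)-\varphi(q'-p)\geq0.
\end{equation}

\subsection{Two samples as an Ising model}
Let $O$ be a finite set of integers. A \emph{constraint} is a function $\chi$ on $\{\pm1\}^O$ that is a product of factors ${\bf1}\{\sigma_i=\sigma_j\}$ and ${\bf1}\{\sigma_i=1\}$. Set
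$$\mathcal Z(J,h)=\sum_\sigma\chi(\sigma)\exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_ih_i\sigma_i\Big).$$
We will use the standard inequality
\begin{equation}\label{Griffiths}
\mathcal Z(J',h')\leq\mathcal Z(J,h)\quad\text{if }|J'_{ij}|\leq J_{ij}\text{ and }|h_i'|\leq h_i\text{ for all }i,j.
\end{equation}
To see it, write the factors of $\chi$ as $(1+\sigma_i\sigma_j)/2$ and $(1+\sigma_i)/2$. Every monomial in the spins has a nonnegative sum over $\sigma$, so $\mathcal Z$ is a power series in $(J,h)$ with nonnegative coefficients.

Let $x,y$ be independent samples from $\P_N^V$. We write $\mu_N'$, $X_f'$ and $X'$ for the statistics of $y$. Fix $0\leq k<N$ and write $k\theta=n+\varepsilon$, with $n\in\Z_{\geq0}$ and $|\varepsilon|=\|k\theta\|$. Put
$$z_i=y_{i+k}-\varepsilon\in\Z+i\theta\qquad(-k\leq i<N-k).$$
For $i\in O=\{0,\dots,N-k-1\}$, let $I_i=[p_i,q_i]$ be the interval with endpoints $x_i,z_i$. Let $\sigma_i$ be the sign of $z_i-x_i$, chosen by an independent fair coin if $z_i=x_i$. Let $\mathcal F$ be generated by the intervals $I_i$ and the coordinates of $x,z$ with indices outside $O$.

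\begin{lemma}\label{Ising}
Let $V=U+W$ be as in Theorem \ref{Upper}. Given $\mathcal F$, the law of $\sigma$ is proportional to
$$\chi(\sigma)\exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_ih_i\sigma_i+\mathcal E(\sigma)\Big),$$
where $\chi$ is a constraint, $J_{ij}=\frac12J(I_i,I_j)$, and
$$h_i\geq\theta\Big(\frac kL-\frac G4\Big)\frac{|I_i|}{N},\qquad|\mathcal E(\sigma)|\leq\theta N^2\omega\Big(\frac{\|k\theta\|}N\Big).$$
If $k=0$, this holds with $h=0$ and $\mathcal E=0$ for every potential $V$.
\end{lemma}
\begin{proof}
Given $\mathcal F$, each $\sigma$ determines a pair $(x,z)$ on the correct lattices, and all these pairs have the same number of preimages. We treat admissibility and weights separately.

\smallskip\noindent{\bf Step 1.} The pair comes from $\WW_N\times\WW_N$ exactly when all increments of $x$ and $z$ are at least $\theta$, $x_i-i\theta\in[0,M]$, and $z_i-i\theta\in[n,M+n]$. These conditions hold for the actual sample.

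For $i,i+1\in O$, the two increment conditions together depend only on $\sigma_i\sigma_{i+1}$. They hold when this product is $1$, because they are preserved by coordinatewise minima and maxima. Every other condition involves at most one spin and holds when that spin is $1$. Indeed, this choice maximizes $x_{N-k}-x_{N-k-1}$ and $z_0-z_{-1}$, and it respects the range conditions because $n\geq0$. So the indicator of admissibility is a constraint. In particular, $\sigma\equiv1$ is admissible.

\smallskip\noindent{\bf Step 2.} For $i<j$ in $O$, equation \eqref{J} shows that $\varphi(x_j-x_i)+\varphi(z_j-z_i)$ equals $J_{ij}\sigma_i\sigma_j$ plus a constant. For $i\in O$ and $j\geq N-k$, the coefficient of $\sigma_i$ in $\varphi(x_j-x_i)$ is
$$\tfrac12\big[\varphi(x_j-p_i)-\varphi(x_j-q_i)\big]\geq\tfrac12|I_i|\varphi'(x_j-p_i)\geq\frac{\theta|I_i|}{2LN}.$$
Here we used concavity, \eqref{deriv}, and $\theta\leq x_j-p_i\leq LN-\theta$. The same bound holds for the coefficient of $\sigma_i$ in $\varphi(z_i-z_j)$ when $j<0$. These $2k$ terms contribute at least $\theta k|I_i|/(LN)$ to $h_i$.

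The coefficient of $\sigma_i$ in $-\theta N[U(x_i/N)+U((z_i+\varepsilon)/N)]$ is $\theta N/2$ times a mixed second difference of $U$, with steps $\varepsilon/N$ and $|I_i|/N$. Its absolute value is at most $\theta G|I_i|/(4N)$. Finally, $W(x_i/N)+W(z_i/N)$ does not depend on $\sigma$. So, up to a constant, $W$ contributes
$$\mathcal E(\sigma)=-\theta N\sum_{i\in O}\big[W((z_i+\varepsilon)/N)-W(z_i/N)\big].$$
If $k=0$, then $\varepsilon=0$ and there are no indices outside $O$, which gives the last claim.
\end{proof}

We always have $Nd(\mu_N,\mu_N')\geq|X-X'|$, with equality exactly when the two measures are stochastically comparable. The next lemma says that two samples are always close to comparable.

\begin{lemma}\label{Order}
For every potential $V$, we have $\E\big[Nd(\mu_N,\mu_N')-|X-X'|\big]\leq C\log N$.
\end{lemma}
\begin{proof}
Use Lemma \ref{Ising} with $k=0$. Let $g(t)=\#\{i:x_i\leq t\}-\#\{i:y_i\leq t\}$, which equals $\sum_i\sigma_i{\bf1}_{I_i}(t)$ almost everywhere. Then $\int|g|=N^2d(\mu_N,\mu_N')$ and $|\int g|=N|X-X'|$. For an interval $B$ put $S_B=\int_Bg$.

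Let $B,B'$ be adjacent intervals of length $r\geq\theta/2$, and put $a_i=|I_i\cap B|$ and $a_i'=|I_i\cap B'|$. By \eqref{deriv} and \eqref{J},
$$S_BS_{B'}=\sum_ia_ia_i'+\sum_{i<j}(a_ia_j'+a_i'a_j)\sigma_i\sigma_j,\qquad J_{ij}\geq\frac{\theta}{32r^2}(a_ia_j'+a_i'a_j).$$
So \eqref{Griffiths} gives $\E\exp(-\theta S_BS_{B'}/(32r^2))\leq1$. The negative part therefore satisfies $\E(S_BS_{B'})_-\leq32r^2/\theta$, and
\begin{equation}\label{split}
\E\big[|S_B|+|S_{B'}|-|S_{B\cup B'}|\big]\leq2\,\E\sqrt{(S_BS_{B'})_-}\leq Cr.
\end{equation}
Bisect $[0,LN)$ repeatedly until the pieces have length in $(\theta/2,\theta]$. This takes at most $C\log N$ rounds. By \eqref{split}, each round increases $\E\sum_B|S_B|$ by at most $CN$. A final piece contains at most one particle of each sample, so on it $\int_B|g|\leq|S_B|+2|B|$. Hence $\E\int|g|\leq\E|\int g|+CN\log N$.
\end{proof}

\subsection{Proof of Theorem \ref{Upper}}
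Suppose first that $f$ is nondecreasing. Let $k\geq LG/2$ be a positive multiple of $\kappa$, and put $t=\theta k/L$. We claim that
\begin{equation}\label{Laplace}
\E\, e^{t(X_f-X_f')}\leq e^{t(3kL+1/2)}.
\end{equation}
If $k\geq N$, this follows from $|X_f-X_f'|\leq NL$. If $k<N$, then $\kappa<N$, and subadditivity gives
$$\omega(\|k\theta\|/N)\leq(k/\kappa)\,\omega(\|\kappa\theta\|/N)\leq k^2/N^2.$$
In Lemma \ref{Ising} we thus have $|\mathcal E|\leq\theta k^2$ and $h_i\geq t|I_i|/(2N)$. The numbers $g_i=t[f(q_i/N)-f(p_i/N)]$ lie in $[0,2h_i]$, so $|h_i-g_i|\leq h_i$. By \eqref{Griffiths},
$$\E\big[e^{-\sum_ig_i\sigma_i}\mid\mathcal F\big]\leq e^{2\theta k^2}\frac{\mathcal Z(J,h-g)}{\mathcal Z(J,h)}\leq e^{2tkL}.$$
The $k$ unpaired particles of each sample contribute at most $kL$ to $X_f-X_f'$, and the shift by $\varepsilon$ contributes at most $1/2$. Hence $t(X_f-X_f')\leq-\sum_ig_i\sigma_i+t(kL+1/2)$, which proves \eqref{Laplace}.

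By Jensen's inequality and symmetry, the right side of \eqref{Laplace} also bounds $\E e^{\pm t(X_f-\E X_f)}$. Given $r\geq C\kappa$, with $C$ large depending on $L,G$, choose a multiple $k\in[r/(12L),r/(6L)]$ of $\kappa$. Markov's inequality gives
$$\P_N^V(|X_f-\E X_f|\geq r)\leq2e^{-tr/4}\leq2e^{-\theta r^2/(48L^2)}.$$
Every $1$-Lipschitz function is a difference of two nondecreasing $1$-Lipschitz functions, so \eqref{tail} follows. Integrating it bounds the variance. By convexity, $\E\,d(\mu_N,\E\mu_N)\leq\E\,d(\mu_N,\mu_N')$, and Lemma \ref{Order} gives the last assertion. \qed

\section{The lower bound}\label{S3}

\subsection{Proof of Theorem \ref{Lower}}\label{S31}
For $0<a<1/2$ write $\Delta_a=[ab,L-ab]$. Let $\mathcal G\subseteq\WW_N$ be the set of $x$ such that all the points $x_i/N$ lie in $\Delta_{0.1}$ and at least $7N/8$ of them lie in $\Delta_{0.4}$. The following lemma, proved in Section \ref{S33}, fixes $G$ and $V_0$ for the rest of the paper.

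\begin{lemma}\label{Room}
There is $G\geq1$, depending only on $\theta,b$, such that $\P_N^{V_0+W}(\mathcal G)\geq3/4$ whenever $N\geq C$, $\|W\|_\infty\leq1$, and $W$ vanishes outside $\Delta_{0.3}$.
\end{lemma}

The construction is contained in the next statement, proved in Section \ref{S32}. The background term $W_*$ will be needed in Section \ref{S41}.

\begin{proposition}\label{Unstable}
There are $c_0,C_0>0$, depending only on $\theta,b$, with the following property. Let $W_*$ be smooth, vanish outside $\Delta_{0.3}$, and satisfy $\|W_*\|_\infty\leq1/2$. Put $H=G+\|W_*''\|_\infty$. Let $m\in\Z_{\geq1}$ and $0\neq\delta\in m\theta+\Z$, and suppose that $K=1/|\delta|$ satisfies
\begin{equation}\label{Krange}
C_0\leq K\leq c_0N/\sqrt H.
\end{equation}
Then there is a smooth $W$, vanishing outside $\Delta_{0.3}$, such that
\begin{equation}\label{Wbounds}
\|W^{(j)}\|_\infty\leq C_0H(K/N)^2(mN)^j\qquad(j=0,1,2),
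\end{equation}
and $\P_N^{V_0+W_*+W}\big(d(\mu_N,\nu)\geq c_0K/N\big)\geq1/2$ for every $\nu\in\mathcal M(\Delta)$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{Lower}]
We first choose the frequency $m$, and then check the modulus of $W$.

\smallskip\noindent{\bf Step 1.} Let $n=\kappa-1$. Every $1\leq k\leq n$ satisfies $\omega(\|k\theta\|/N)>k^2/N^2$. Dirichlet's theorem gives $1\leq q\leq n$ with $\eta:=\|q\theta\|\leq1/n$, and $\eta>0$ because $\omega(0)=0$. The integer $k=q\lfloor n/q\rfloor$ lies in $[n/2,n]$ and has $\|k\theta\|\leq n\eta/q$. Therefore
\begin{equation}\label{omegalow}
\omega\Big(\frac{n\eta}{qN}\Big)\geq\frac{n^2}{4N^2}.
\end{equation}
Fix an integer $B\geq\max\{32C_0G,\sqrt G/c_0\}$. Put $j=\lceil B/(n\eta)\rceil\leq2B/(n\eta)$ and $m=jq$. There is $\delta\in m\theta+\Z$ with $|\delta|=j\eta$, and then
$$\frac n{2B}\leq K\leq\frac nB.$$
So \eqref{Krange} holds with $H=G$ once $\kappa\geq C$. Since $n\eta/q\leq2B/m$, subadditivity and \eqref{omegalow} give
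\begin{equation}\label{omegam}
\omega\Big(\frac1{mN}\Big)\geq\frac{n^2}{8BN^2}\geq\frac{BK^2}{8N^2}\geq4C_0G\frac{K^2}{N^2}.
\end{equation}

\smallskip\noindent{\bf Step 2.} Take $W$ from Proposition \ref{Unstable} with $W_*=0$. Then \eqref{anti} holds. Every modulus satisfies $\omega(r)\geq\frac12\omega(r_0)\min\{1,r/r_0\}$ for $r,r_0>0$. With $r_0=1/(mN)$, equations \eqref{Wbounds} and \eqref{omegam} give
$$|W(u)-W(v)|\leq2C_0G(K/N)^2\min\{1,mN|u-v|\}\leq\omega(|u-v|).$$
Finally, apply \eqref{anti} with $\nu=\mu_N'$, conditionally on the second sample. Together with Lemma \ref{Order} this yields
\begin{equation}\label{tovar}
\sqrt{2\Var(X)}\geq\E|X-X'|\geq N\,\E\,d(\mu_N,\mu_N')-C\log N\geq c\kappa-C\log N,
\end{equation}
which proves the variance bound.
\end{proof}

\subsection{Proof of Proposition \ref{Unstable}}\label{S32}
Throughout, $C_0$ is large and $c_0$ is small. In particular, $K$ and $N$ are large and $K/N$ is small.

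\smallskip\noindent{\bf Step 1.} We define a family of potentials. Fix a smooth nondecreasing function $T$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[\theta,\infty)$, and has $T'\leq2/\theta$. For $x\in\WW_N$ let $F_x(t)=\sum_iT(t-x_i)$, so that $F_x(x_i)=i$. Let $\mathcal C$ be the convex hull of the finitely many functions $F_x$. Since particles are at least $\theta$ apart, every $w\in\mathcal C$ satisfies
\begin{equation}\label{wbounds}
0\leq w'\leq2/\theta,\qquad|w''|\leq C.
\end{equation}
Fix a smooth $\zeta:\R\to[0,1]$ that equals $1$ on $\Delta_{0.35}$ and vanishes outside $\Delta_{0.3}$. Set
$$c_1=\frac{\theta}{32L},\qquad c_2=\frac{c_1^2}{24\pi},\qquad A=\frac{4(1+\theta^3)}{c_1^2}HK^2,$$
and for $w\in\mathcal C$ define
$$W_w(u)=-\frac{A}{\theta N^2}\,\zeta(u)\Big[1-\cos2\pi\big(mNu-\delta w(Nu)\big)\Big].$$
By \eqref{wbounds}, each $W_w$ satisfies \eqref{Wbounds}. By \eqref{Krange}, $\|W_w\|_\infty\leq1/2$, so Lemma \ref{Room} applies to $\P_w:=\P_N^{V_0+W_*+W_w}$. The identity \eqref{label} gives
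\begin{equation}\label{tilt}
\P_w(x)\propto\P_N^{V_0+W_*}(x)\,e^{A\Phi_w(x)},\qquad\Phi_w(x)=\frac1N\sum_i\zeta(x_i/N)\Big[1-\cos2\pi\delta\big(i-w(x_i)\big)\Big].
\end{equation}

\smallskip\noindent{\bf Step 2.} Let $R_w(x)=N^{-1}\sum_i|i-w(x_i)|$. We prove that
\begin{equation}\label{repel}
\P_w(R_w\leq c_2K)\leq1/2\quad\text{for every }w\in\mathcal C.
\end{equation}
Put $s=\lfloor\theta K/4\rfloor$ and $r=\lfloor s/(4L)\rfloor$. By \eqref{Krange}, $s\leq bN/20$ and $c_1K\leq r\leq N/8$. Let $x\in\mathcal G$ satisfy $R_w(x)\leq c_2K$, and note that $c_2K\leq r/8$. The configurations $x\pm s$, obtained by translating every particle, belong to $\WW_N$.

Let $\mathcal I$ be the set of $i<N-r$ such that $x_i/N\in\Delta_{0.4}$ and $x_{i+r}\leq x_i+s$. Since $\sum_{i<N-r}(x_{i+r}-x_i)\leq rLN$, the last condition fails for at most $rLN/s\leq N/4$ indices. Hence $|\mathcal I|\geq N/2$.

Put $v_i=w(x_i+s)-w(x_i)$, which lies in $[0,K/2]$ by \eqref{wbounds}. For $i\in\mathcal I$,
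$$v_i\geq w(x_{i+r})-w(x_i)\geq r-|i+r-w(x_{i+r})|-|i-w(x_i)|.$$
It follows that $N^{-1}\sum_{i\in\mathcal I}v_i\geq r/2-2R_w(x)\geq c_1K/4$. For $i\in\mathcal I$ we also have $\zeta((x_i+s)/N)=1$. Now use that the cosine is $1$-Lipschitz, that $1-\cos2\pi v\geq8v^2$ for $|v|\leq1/2$, and the Cauchy--Schwarz inequality. We obtain
$$\Phi_w(x+s)\geq\frac{8}{NK^2}\sum_{i\in\mathcal I}v_i^2-\frac{2\pi R_w(x)}K\geq\frac{c_1^2}2-2\pi c_2.$$
Also $\Phi_w(x-s)\geq0$ and $\Phi_w(x)\leq2\pi c_2$. Thus
$$\Phi_w(x+s)+\Phi_w(x-s)-2\Phi_w(x)\geq c_1^2/4.$$
Translation does not change the interaction, and $(V_0+W_*)''\leq H$. So \eqref{tilt} gives
$$\log\frac{\P_w(x+s)\P_w(x-s)}{\P_w(x)^2}\geq\frac{Ac_1^2}4-\theta Hs^2\geq K^2.$$
Summing over all such $x$ and using Cauchy--Schwarz again,
$$\P_w(\mathcal G\cap\{R_w\leq c_2K\})\leq e^{-K^2/2}\sum_x\sqrt{\P_w(x+s)\P_w(x-s)}\leq e^{-K^2/2}\leq1/4.$$
Together with Lemma \ref{Room}, this proves \eqref{repel}.

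\smallskip\noindent{\bf Step 3.} We choose $w$. Let $D(x,y)=N^{-1}\sum_i|x_i-y_i|$, which is $N$ times the distance $d$ between the two empirical measures. Put $\rho=\theta c_2K/6$ and $\mathcal B(x)=\{y\in\WW_N:D(x,y)\leq\rho\}$. We claim that some $w\in\mathcal C$ satisfies
\begin{equation}\label{noball}
\P_w(\mathcal B(x))\leq1/2\quad\text{for every }x\in\WW_N.
\end{equation}
Suppose not, and let $\xi_w(x)=(\P_w(\mathcal B(x))-1/2)_+$. Then
$$w\longmapsto\frac{\sum_x\xi_w(x)F_x}{\sum_x\xi_w(x)}$$
is a well-defined continuous map of the polytope $\mathcal C$ into itself. By Brouwer's theorem it has a fixed point $w$. Choose $x^*$ with $\xi_w(x^*)>0$, and let $y\in\mathcal B(x^*)$. If $\xi_w(x)>0$, then $\mathcal B(x)$ and $\mathcal B(x^*)$ both have probability greater than $1/2$. They therefore intersect, and $D(x,y)\leq3\rho$. Hence
$$\frac1N\sum_i|i-F_x(y_i)|=\frac1N\sum_i|F_x(x_i)-F_x(y_i)|\leq\frac2\theta D(x,y)\leq c_2K.$$
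Since $w$ is an average of these $F_x$, we get $R_w\leq c_2K$ on all of $\mathcal B(x^*)$. This contradicts \eqref{repel}, and so \eqref{noball} holds for some $w$.

Take $W=W_w$ for that $w$. For any $\nu$, the event $\{Nd(\mu_N,\nu)<\rho/2\}$ is empty or is contained in $\mathcal B(x)$ for each of its elements $x$. Its probability is thus at most $1/2$. \qed

\subsection{Proof of Lemma \ref{Room}}\label{S33}
In this proof $C$ does not depend on $G$. Put $\eta=\min\{1/8,b/(50\theta)\}$, and let $\mathcal A$ be the event that at most $\eta N$ of the points $x_i/N$ lie outside $\Delta_{0.4}$.

\smallskip\noindent{\bf Step 1.} We show that $\mathcal A$ is likely. With $S(x)=\sum_i(\lambda_i-bN/2)^2$, we have
$$\sum_i(x_i-LN/2)^2=S(x)+2\theta\sum_i(\lambda_i-bN/2)(i-N/2)+\theta^2\sum_i(i-N/2)^2.$$
By Chebyshev's sum inequality the middle term is at least $-\theta bN^2/2$. For the configuration $x^0$ with all $\lambda_i=\lfloor bN/2\rfloor$, the first two terms are $O(N)$. Using \eqref{rowsum} for the interaction, and $\|W\|_\infty\leq1$, we get
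$$\log\frac{\P_N^{V_0+W}(x)}{\P_N^{V_0+W}(x^0)}\leq C(N^2+GN)-\frac{\theta G}{2N}S(x).$$
If $x_i/N\notin\Delta_{0.4}$, then $|\lambda_i-bN/2|>bN/10$. So $S(x)\geq\eta b^2N^3/100$ outside $\mathcal A$. Since $|\WW_N|\leq2^{N+M}$, the complement of $\mathcal A$ has probability at most $e^{-N}$ when $G$ is large and $N\geq G$.

\smallskip\noindent{\bf Step 2.} We control the extreme particles with the transport map of \cite[Section 1.2.4]{DD}. Suppose that $x\in\mathcal A$ and $x_{N-1}>(L-0.1b)N$. Put $v=(L-0.3b)N$, and let $n\geq(1-\eta)N$ be the least index with $x_n>v$. Let $x_n'$ be the least element of $x_{n-1}+\theta+\Z_{\geq0}$ that exceeds $v$. Set $x_i'=x_i$ for $i<n$ and $x_i'=x_{i-1}+\theta$ for $i>n$. Then $x_n'\leq\min\{x_n,v+\theta+1\}$ and $x'\in\WW_N$. From $x'$ we can recover $n$ and every coordinate of $x$ except the last. So the map $x\mapsto x'$ is at most $(M+1)$-to-one.

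This map deletes the last particle, inserts a particle at $x_n'$, and shifts at most $\eta N$ particles by $\theta$. The function $W$ vanishes at all positions involved. Distances among the retained particles do not decrease. By \eqref{rowsum}, replacing the deleted particle by the inserted one lowers the sum of the interaction terms by at most $CN$. For large $N$, the same replacement lowers $\theta N\sum_iV_0(x_i/N)$ by at least $0.05\,\theta GbLN$, because
$$V_0(L-0.1b)-V_0(L-0.3b)=0.1\,Gb(L-0.4b)\geq0.06\,GbL.$$
The shifts raise it by at most $\eta\theta^2GLN/2\leq0.01\,\theta GbLN$. So for large $G$, the probability of $x'$ is at least $e^N$ times that of $x$. These $x$ therefore have total probability at most $(M+1)e^{-N}$.

The mirror image of this map handles $x_0<0.1bN$. Thus $\mathcal G$ fails with probability at most $(2M+3)e^{-N}$, which is at most $1/4$ for large $N$. \qed

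\section{Applications}\label{S4}

\subsection{Fixed potentials}\label{S41}
\begin{proof}[Proof of Theorem \ref{Fixed}]
Parts (1) and (2) share one construction, and part (3) is an estimate of $\kappa$.

\smallskip\noindent{\bf Step 1.} We choose integers $1=N_0<N_1<\cdots$ and functions $W_1,W_2,\dots$ inductively. At stage $n$ we apply Proposition \ref{Unstable} with $W_*=\sum_{j<n}W_j$, $N=N_n$ and $K=K_n=1/\|m_n\theta\|$. The parameters will be chosen so that the resulting function $W_n$ satisfies
$$\|W_n\|_\infty\leq a_n:=2^{-n}\min\{1/2,\ 1/(10\theta N_{n-1}^2)\}.$$
Both $a_n$ and $H$ are known before $m_n$ and $N_n$ are chosen. The sum $W=\sum_nW_n$ is continuous and compactly supported. Since $\|\sum_{j>n}W_j\|_\infty\leq1/(10\theta N_n^2)$, the later terms change probabilities at $N=N_n$ by a factor of at most $e^{1/5}$. Hence
\begin{equation}\label{stage}
\P_{N_n}^{V_0+W}\big(d(\mu_{N_n},\nu)\geq c_0K_n/N_n\big)\geq1/3\quad\text{for all }n\geq1\text{ and all }\nu.
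\end{equation}

For (1), at stage $n$ choose $0<\eta\leq c_0/\sqrt H$ with $C_0H\eta^2\leq a_n$. Then choose $N_n$ so large that $\eta N_n/2\geq C_0$ and $\epsilon_{N_n}\leq c_0\eta/2$. The multiples of $\theta$ are dense modulo $1$, so some $m_n$ gives $K_n\in[\eta N_n/2,\eta N_n]$. Now \eqref{stage} proves (1).

\smallskip\noindent{\bf Step 2.} For (2), let $0<\gamma_n<\gamma$ tend to $\gamma$. At stage $n$ choose $0<t<\tau$ with $\gamma_n(2+\alpha/t)<2-\alpha$. There are arbitrarily large $m$ with $K=1/\|m\theta\|\geq m^t$. Put $N=\lceil K^{1/\gamma_n}\rceil$. Since $\gamma_n<1$, condition \eqref{Krange} holds for large $m$. Interpolating in \eqref{Wbounds}, the sum of the supremum norm and the $\Lip_\alpha$ seminorm of $W_n$ is at most
$$CH(K/N)^2(mN)^\alpha\leq CHK^{2+\alpha/t-(2-\alpha)/\gamma_n}.$$
The last exponent is negative. So we can take $m=m_n$ large enough that this is at most $a_n$, that $N_n>N_{n-1}$, and that $K_n\geq n\log N_n$. Then $W\in\Lip_\alpha$, and $W\in C^1$ if $\alpha\geq1$. Arguing as in \eqref{tovar}, we deduce from \eqref{stage} that $\Var(X)\geq cK_n^2\geq c(N_n/2)^{2\gamma_n}$ at $N=N_n$, for large $n$. This proves (2).

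\smallskip\noindent{\bf Step 3.} For (3), extend $V$ from $\Delta$ by constants, so that it has a modulus $\omega(r)=\Lambda r^\alpha$. Fix $\gamma'>\gamma$ and put $n=\lceil N^{\gamma'}\rceil$. By Theorem \ref{Upper}, it suffices to find, for all large $N$, an integer $1\leq k\leq n$ with
\begin{equation}\label{goal}
\Lambda N^{2-\alpha}\|k\theta\|^\alpha\leq k^2.
\end{equation}
If $\tau=\infty$, then $k=n$ works. Otherwise choose $t>\tau$ with $\gamma'(2+\alpha/t)>2-\alpha$. There is $c_t>0$ such that $\|q\theta\|\geq c_tq^{-t}$ for all $q\geq1$. Dirichlet's theorem gives $q\leq n$ with $\|q\theta\|\leq1/n$, and then $q\geq(c_tn)^{1/t}$. The integer $k=q\lfloor n/q\rfloor\in[n/2,n]$ satisfies $\|k\theta\|\leq1/q\leq(c_tn)^{-1/t}$. This gives \eqref{goal} for large $N$.
\end{proof}

\subsection{Limit laws for unrestricted potentials}
\begin{proof}[Proof of Theorem \ref{Limits}]
We prove necessity first, and then construct the potentials.

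\smallskip\noindent{\bf Step 1.} Let $\Pi$ be attainable. Spreading each atom of $\mu_N$ over $[x_i/N,(x_i+\theta)/N]$ shows that $\mu_N$ is within $\theta/N$ of $\mathcal M_\theta(\Delta)$. So $\Pi$ is supported there. If $\theta$ is rational, Theorem \ref{Upper} with $U=0$ and $\omega=\infty$ on $(0,\infty)$ shows that $\Pi$ is a point mass.

For any $\theta$, the function $\Psi(\mu,\nu)=d(\mu,\nu)-|\int u\,(\mu-\nu)(du)|$ is continuous and nonnegative. It vanishes exactly when the difference of the distribution functions has constant sign. Lemma \ref{Order} gives $\iint\Psi\,d\Pi\,d\Pi=0$. So any two points of the support of $\Pi$ are stochastically comparable.

\smallskip\noindent{\bf Step 2.} The quantile functions of the measures $\nu\in\mathcal M_\theta(\Delta)$ are the functions $\theta s+g(s)$ with $g:(0,1)\to[0,b]$ nondecreasing. The configurations
\begin{equation}\label{quantile}
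x_i=\lfloor Ng((i+1/2)/N)\rfloor+i\theta
\end{equation}
belong to $\WW_N$, and their empirical measures converge to $\nu$. Let $V_N$ vanish at the points $x_i/N$ and be sufficiently large at the finitely many other possible positions. Then this configuration has probability at least $1-1/N$. So the point mass at $\nu$ is attainable for every $\theta$.

\smallskip\noindent{\bf Step 3.} Let $\theta$ be irrational. A diagonal argument shows that the set of attainable laws is closed. It thus suffices to treat $\Pi=\sum_{a=1}^r\pi_a\delta_{\nu_a}$, where $\pi_a>0$ and the corresponding functions satisfy $g_1\leq\dots\leq g_r$. Replacing $g_a$ by $(1-t)g_a+tab/r$ with $t$ small, we may assume that $g_{a+1}\geq g_a+\eta$ for some $\eta>0$.

Let $x^a$ be given by \eqref{quantile} with $g=g_a$. For large $N$, the intervals $I_{ia}=[x_i^a,x_i^{a+1}]$, $a<r$, have length at least $\eta N/2$. By \eqref{deriv},
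$$J(I_{ia},I_{ja'})\geq c_\eta:=\theta\eta^2/(4L^2).$$
For a labeling $l\in\{1,\dots,r\}^N$, put $x(l)_i=x_i^{l_i}$ and $e_{ia}={\bf1}\{l_i>a\}$. By \eqref{J}, up to terms that each depend on only one label,
$$\sum_{i<j}\varphi\big(x(l)_j-x(l)_i\big)\quad\text{equals}\quad\sum_{i<j}\sum_{a,a'<r}J(I_{ia},I_{ja'})\,e_{ia}e_{ja'}.$$
Up to such terms, $-e_{ia}e_{ja'}$ equals
$$\tfrac12|e_{ia}-e_{ja}|\ \text{ if }a=a',\qquad e_{ja'}(1-e_{ia})\ \text{ if }a<a',\qquad e_{ia}(1-e_{ja'})\ \text{ if }a>a'.$$
These three expressions are nonnegative and vanish when $l_i=l_j$. Hence there are functions $\phi_i$ and $\mathcal P$ such that $\mathcal P$ vanishes on constant labelings and
$$\sum_{i<j}\varphi\big(x(l)_j-x(l)_i\big)=\sum_i\phi_i(l_i)-\mathcal P(l),\qquad\mathcal P(l)\geq\frac{c_\eta}2\,\#\{i<j:l_i\neq l_j\}.$$

Because $\theta$ is irrational, the lattices $\Z+i\theta$ are disjoint. So the points $x_i^a$ are distinct, and every configuration that uses only these points has the form $x(l)$. Choose a continuous $V_N$ with
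$$\theta NV_N(x_i^a/N)=\phi_i(a)-{\bf1}\{i=0\}\log\pi_a.$$
Make it so large at the other possible positions that configurations using any of them have total unnormalized weight at most $1/N$. Each $x(l)\in\WW_N$ has weight $\pi_{l_0}e^{-\mathcal P(l)}$. In particular, $x^a$ has weight $\pi_a$.

Suppose that a most frequent label of $l$ occurs exactly $N-n$ times. Then every index disagrees with at least $n$ others, so $\mathcal P(l)\geq c_\eta Nn/4$. There are at most $r(rN)^n$ such labelings. The nonconstant labelings thus have total weight at most
$$\sum_{n\geq1}r(rN)^ne^{-c_\eta Nn/4}\longrightarrow0.$$
So the probability of $x^a$ tends to $\pi_a$ for each $a$, and the law of $\mu_N$ converges to $\Pi$.
\end{proof}

\begin{thebibliography}{BoGG26}
\bibitem[ALD83]{ALD} S. Aubry and P. Y. Le Daeron, The discrete Frenkel--Kontorova model and its extensions I, \emph{Physica D} 8 (1983).
\bibitem[BKM24]{BKM} J. Baslingker, M. Krishnapur and M. Madiman, Log-concavity in one-dimensional Coulomb gases and related ensembles, arXiv:2412.15116.
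\bibitem[BG97]{BG} G. Ben Arous and A. Guionnet, Large deviations for Wigner's law and Voiculescu's non-commutative entropy, \emph{Probab. Theory Related Fields} 108 (1997).
\bibitem[BGG17]{BGG} A. Borodin, V. Gorin and A. Guionnet, Gaussian asymptotics of discrete $\beta$-ensembles, \emph{Publ. Math. IH\'ES} 125 (2017).
\bibitem[BoGG26]{BoGG} G. Borot, V. Gorin and A. Guionnet, Macroscopic asymptotics in discrete beta-ensembles and random tilings, arXiv:2601.16377.
\bibitem[BD14]{BD} J. Breuer and M. Duits, The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles, \emph{Adv. Math.} 265 (2014).
\bibitem[DD21]{DD} S. Das and E. Dimitrov, Large deviations for discrete $\beta$-ensembles, arXiv:2103.15227.
\bibitem[DZ22]{DZ} E. Dimitrov and H. Zhang, A global large deviation principle for discrete $\beta$-ensembles, arXiv:2203.03026.
\bibitem[Gin70]{Gin} J. Ginibre, General formulation of Griffiths' inequalities, \emph{Comm. Math. Phys.} 16 (1970).
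\bibitem[GH17]{GH} A. Guionnet and J. Huang, Rigidity and edge universality of discrete $\beta$-ensembles, arXiv:1705.05527.
\bibitem[Har12]{Har} A. Hardy, A note on large deviations for 2D Coulomb gas with weakly confining potential, arXiv:1202.2809.
\bibitem[Joh98]{Joh} K. Johansson, On fluctuations of eigenvalues of random Hermitian matrices, \emph{Duke Math. J.} 91 (1998).
\bibitem[MMS12]{MMS} M. Ma\"ida and \'E. Maurel-Segala, Free transport-entropy inequalities for non-convex potentials and application to concentration for random matrices, arXiv:1204.3208.
\bibitem[She05]{She} S. Sheffield, \emph{Random surfaces}, Ast\'erisque 304 (2005).
\end{thebibliography}

\end{document}
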